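# Event-triggered Control and Online Learning with an Ultimate Tracking Error Bound Independent of Computational Delay and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learning algorithm runs on a remote node, its predictions reach the controller late and are based on noisy data. Existing guarantees for event-triggered control and online learning therefore contain two terms that never vanish, one caused by the noise and one by the computation time. In this paper, both terms are removed from the ultimate tracking error bound without strengthening the assumptions on the plant, the control law or the unknown dynamics. For this purpose, the learner maintains a table of local Gaussian process models from randomly timed measurements, and the controller reads this table at a cost polylogarithmic in the accuracy. Any prescribed prediction accuracy is reached with finitely many model updates, while a tracking error bound holds at all times and Zeno behavior is excluded. The delay affects only the transient. Moreover, for Matérn kernels, both the total time of inaccurate prediction and the number of model updates are shown to be optimal up to logarithmic factors.

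## I. Introduction

Data-driven models allow a model-based controller to compensate for dynamics that are not known in advance. Gaussian process (GP) regression is often chosen for this task, because its error bounds translate into tracking guarantees. Since updating a GP takes time, the learner may be placed on a remote node, and event-triggers then decide when to transmit an input and when to learn.

Dai et al. [1] analyze this architecture for general nonlinear systems. Their ultimate error bound is determined by the accuracy of a single noisy sample, the computation time and the transmission interval. They identify the first two as sources of conservatism and leave their reduction open. In this paper, we show that only the transmission interval needs to remain, and we quantify the cost of eliminating the other two.

### A. Related Works

Event-triggered GP learning achieves asymptotic tracking with noise-free data, and a noise-dependent ultimate bound otherwise [2]. Computation times are included in [3], where the bound grows linearly with the delay. The closest result is [1, Theorem 2], which adds event-triggered transmission and is recalled in Section II-C. The multi-agent prediction bound in [4] also has a noise term and a delay term. Vanishing tracking errors from noisy data are obtained in [5], but with training between episodes and without computational delay. Unknown dynamics can also be rejected by high gain or by differentiating the state [6]. Here, in contrast, the given control law is kept, and the unknown function is inferred only from the noisy data.

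Simply retaining more data is problematic. It slows the learner down, and with closed-loop data the confidence factor of a global GP grows with the information gain, which is unavoidable in the worst case [7]. Local models address these difficulties in real-time learning [8] and kernel bandits [9]. Multiscale online regression attains optimal regret [10], but regret bounds permit infinitely many large errors and so do not yield an ultimate bound.

Several known ideas enter our design. Selecting data by variance for a misspecified linear model is due to [11], [12], and Lemma 2 adapts the argument of [12]. The adaptive partitions are those of Birman and Solomjak [13]. Accuracy levels are combined by a variant of the intersection of confidence intervals [14]. Random measurement times are inspired by label-efficient prediction [15], and the control trigger is a periodic version [16] of the Lyapunov trigger in [1].

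### B. Contributions

First, an event-triggered learner is devised whose prediction error exceeds a prescribed level $\eta_\star$ only for a finite total time, for any bounded delay and any noise level (Theorem 1). Based on this learner, the main result (Theorem 2) gives an all-time tracking bound of the form in [1], together with an ultimate bound that contains neither the noise nor the delay.

Two features are added to the architecture of [1]: the controller may read a table, and a measurement may be taken during a computation and buffered. Both are shown to be needed for removing the delay term. Without them, the noise term is still removed (Corollary 1).

Furthermore, consider Matérn kernels of smoothness $\nu$ in dimension $n$, and a computation time $\bar\Delta$ no shorter than the transmission interval. Then the total time of inaccurate prediction is $\tilde{\mathcal O}(\bar\Delta\,\eta_\star^{-2-2n/(n+2\nu)})$, where the exponent is below $4$ in every dimension. The number of model updates is $\tilde{\mathcal O}(\eta_\star^{-2-n/\nu})$. Matching lower bounds are proven for both quantities (Theorem 3).

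### C. Notation and Structure

We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $[s]_+=\max\{s,0\}$ and $\|z\|_G^2=z^TGz$. The inverse of a class-$\mathcal K$ function is $+\infty$ beyond its range. The symbol $\tilde{\mathcal O}$ hides powers of $\log(1/\eta_\star)$. In Sections III and IV, hidden constants may depend on the dimension, the prior knowledge, the noise and the confidence level, but not on the computation time or the transmission interval.

Section II describes the setting. Section III develops the learner, and Section IV analyzes the closed loop. Lower bounds follow in Section V, and Section VI concludes the paper.

## II. Problem Setting and Preliminaries

### A. System Description and Control Objective

Consider the system
$$\dot x(t)=h(x(t),u(t))+f(x(t)),\tag{1}$$
where $h$ is known and continuous and $f=[f_1,\dots,f_n]^T$ is unknown. As in [1], solutions are taken to exist for all times, to depend causally on the input and to remain in a compact set $\mathbb X$. After shifting and scaling, $\mathbb X\subset[0,1)^n$.

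A reference $x_r$ is to be tracked with a given law $\boldsymbol\pi(t,x,\hat f)$, where $\hat f$ estimates $f(x)$. The tracking error and the input mismatch are
$$e(t)=\|x(t)-x_r(t)\|,\qquad \psi(t)=\|u(t)-\boldsymbol\pi(t,x(t),f(x(t)))\|.$$

**Assumption 1.** The function $h$ is $L_h$-Lipschitz in $u$. The law $\boldsymbol\pi$ is Lipschitz in its three arguments with constants $L_{\pi,t},L_{\pi,x},L_{\pi,f}$, and $\|\boldsymbol\pi(t,x,0)\|\le\bar\pi$.

**Assumption 2.** There is a known function $V(t)=V(t,x(t)-x_r(t))$, locally absolutely continuous along all solutions, such that
$$\alpha_1(e)\le V\le\alpha_2(e),\qquad \dot V\le-\alpha(V)+\gamma(\psi)\quad\text{a.e.},$$
with $\alpha_1,\alpha_2,\gamma\in\mathcal K$ and $\alpha\in\mathcal K_\infty$.

**Assumption 3.** Each $f_i$ has norm at most $\Gamma_i>0$ in the reproducing kernel Hilbert space (RKHS) of a stationary kernel $\kappa_i$. The kernel is $L_{\kappa,i}$-Lipschitz in each argument, and $\kappa_i(x,x)=\sigma_{f,i}^2>0$.

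These are Assumptions 1–3 and 6 of [1]. The Cauchy–Schwarz inequality in the RKHS gives
$$|f_i(x)|\le\Gamma_i\sigma_{f,i},\qquad |f_i(x)-f_i(x')|\le\Gamma_i\sqrt{2L_{\kappa,i}\|x-x'\|}.\tag{2}$$
Hence $\|f\|\le\bar f=(\sum_i\Gamma_i^2\sigma_{f,i}^2)^{1/2}$, and $f$ is $\frac12$-Hölder with constant $L_f=(2\sum_i\Gamma_i^2L_{\kappa,i})^{1/2}$.

### B. Networked Setting with Computational Delay

The learner works in blocking *jobs*, each of which processes at most one data pair.

**Assumption 4.** Every job takes at most a known time $\bar\Delta>0$.

A job that finishes early waits. Thus job $p=0,1,\dots$ occupies the *slot* $[t^{\rm f}_p,t^{\rm f}_{p+1})$ with $t^{\rm f}_p=p\bar\Delta$, and its result is available from $t^{\rm f}_{p+1}$ on.

**Assumption 5.** Job $p$ can read one pair $(z_p,y_p)$ with label $y_p=f(z_p)+w_p$, where $z_p$ is the state at $t^{\rm f}_p$ or at a preselected instant of the previous slot. The vectors $w_p$ are i.i.d., and $\mathbb E\,\mathrm e^{\theta w_{p,i}}\le\mathrm e^{\theta^2\sigma_{w,i}^2/2}$ for all $\theta\in\mathbb R$, with $\sigma_{w,i}>0$.

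The noise model and the data rate are those of [1], where $z_p=x(t^{\rm f}_p)$ always. We set $\sigma^2=\sum_i\sigma_{w,i}^2$.

Transmissions must be at least $\varepsilon>0$ apart, so we restrict them to the *ticks* $0,\varepsilon,2\varepsilon,\dots$. If $t^{\rm u}$ is the latest transmission time, the plant receives
$$u(t)=\boldsymbol\pi(t^{\rm u},x(t^{\rm u}),\hat f(t^{\rm u})).\tag{3}$$
All our estimates satisfy $\|\hat f\|\le\bar f$. Therefore
$$\|\dot x\|\le F=\max_{x\in\mathbb X}\|h(x,0)\|+L_h\bar\pi+(L_hL_{\pi,f}+1)\bar f,$$
which does not exceed the speed bound in [1]. Following [1], define
$$\phi(\eta,\tau,s)=L_{\pi,f}\,\eta+L_{\pi,f}L_f\sqrt{F(\tau+s)}+(L_{\pi,t}+L_{\pi,x}F)s.\tag{4}$$
Assumption 1, (2) and the triangle inequality give, for $0\le\tau\le t^{\rm u}$,
$$\|\hat f(t^{\rm u})-f(x(t^{\rm u}-\tau))\|\le\eta\quad\Longrightarrow\quad\psi(t)\le\phi(\eta,\tau,t-t^{\rm u}).\tag{5}$$

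### C. Problem Formulation

Let $S(t\,|\,s_0,\phi)$ denote the solution of $\dot s=-\alpha(s)+\gamma(\phi)$ with $s(0)=s_0$. It converges to $\alpha^{-1}(\gamma(\phi))$. Theorem 2 of [1] states that, with probability at least $1-\delta$, the inter-event times are bounded away from zero and
$$e(t)\le\alpha_1^{-1}\big(S(t\,|\,V(0),\phi(\underline\eta_{\rm GP},2\bar\Delta,\varepsilon))\big)\quad\forall t\ge0,\tag{6}$$
where $\underline\eta_{\rm GP}$ is the accuracy provided by one noisy sample. To remove the first two arguments of $\phi$, we study the total time of inaccurate prediction,
$$T(\eta)=\varepsilon\cdot\#\{k\ge0:\ \|\hat f(k\varepsilon)-f(x(k\varepsilon))\|>\eta\}.$$

**Problem 1.** For arbitrarily small $\eta_\star>0$, design a learner that makes finitely many updates and achieves $T(\eta_\star)<\infty$ with high probability.

**Problem 2.** Design a Zeno-free control trigger that keeps a bound of the form (6) at all times, and whose ultimate bound is governed by $\phi(\eta_\star,0,\varepsilon)$.

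**Remark 1.** Finiteness of the updates matters for validity on an infinite horizon. Suppose the noise is Gaussian and a GP holding at most $N$ pairs receives a new label at $z$. Its variance at $z$ before the insertion is at least $\sigma_{f,i}^2\sigma_{w,i}^2/(N\sigma_{f,i}^2+\sigma_{w,i}^2)$. Given the past, the new mean at $z$ is therefore Gaussian with variance bounded away from zero. It violates any fixed error bound with conditional probability bounded away from zero. Consequently, if updating and forgetting continue forever, which [1] does not exclude, the bound $\underline\eta_{\rm GP}$ eventually fails almost surely.

## III. Event-triggered Online Learning with Local Models

This section addresses Problem 1. Local GP models are introduced in Section III-A and assembled into a table in Section III-B, whose accuracy is analyzed in Section III-C.

### A. Local Gaussian Process Regression

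A *cube of depth $j$* is a half-open dyadic subcube of $[0,1)^n$ with side $2^{-j}$. Fix a polynomial degree $\ell\ge0$ and define
$$E(Q)=\inf_P\ \sup_{x\in Q\cap\mathbb X}\|f(x)-P(x)\|.$$
The infimum is over $\mathbb R^n$-valued polynomials of degree at most $\ell$ with $\|P\|\le2\bar f$ on $Q$, and an empty supremum is zero. Note that $E(Q')\le E(Q)$ whenever $Q'\subset Q$.

For each *level* $a=0,\dots,A$, let $\mathcal P_a$ be the set of maximal cubes with $E(Q)\le\sigma2^{-a}$, and let $M_a=|\mathcal P_a|$. These sets are used only in the analysis. The next assumption is optional and serves only to improve the rates.

**Assumption 6.** Each $\kappa_i$ is the restriction of a stationary kernel on $\mathbb R^n$ whose spectral density is at most $C(1+\|\xi\|^2)^{-\nu-n/2}$, with $\nu\ge\frac12$. Moreover, $\ell\ge\nu+n/2-1$.

This covers Matérn kernels of smoothness $\nu$, and squared exponential kernels for every $\nu$. Define
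$$(\chi_1,\chi_2)=\begin{cases}\big(\frac{2n}{n+2\nu},\ \frac n\nu\big)&\text{under Assumption 6},\\[2pt] (2n,\ 2n)&\text{otherwise}.\end{cases}$$

**Lemma 1.** Under Assumption 3, there is a depth $J$, determined by $A$ and the prior knowledge, such that $E(Q)\le\sigma2^{-A}$ for all cubes of depth $J$, and $2^{nJ}=\mathcal O(2^{\chi_2A})$. Moreover, $M_a=\mathcal O(2^{\chi_1a})$.

*Proof:* See Appendix A.

In particular, each $\mathcal P_a$ partitions $[0,1)^n$ into cubes of depth at most $J$, and $M_a$ is nondecreasing in $a$.

To every cube $Q$ of depth at most $J$ and every level $a$ we attach an *expert* $(Q,a)$. There are at most $R=2^{nJ+1}(A+1)$ experts. Let $b_Q(x)\in\mathbb R^D$, $D=\binom{n+\ell}{n}$, be a basis of the polynomials of degree at most $\ell$ that is orthonormal for the uniform distribution on $Q$. We use affine copies of one basis, so $c_b=\sup_{x\in Q}\|b_Q(x)\|^2$ does not depend on $Q$.

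With $\varrho=\sigma^2/(4\bar f^2)$ and its accepted pairs $(z_\iota,y_\iota)$, an expert computes
$$G=\varrho I+\sum_\iota b_Q(z_\iota)b_Q(z_\iota)^T,\qquad \mu_{Q,a}(x)=\sum_\iota y_\iota\, b_Q(z_\iota)^TG^{-1}b_Q(x).$$
This is the posterior mean of a GP with a polynomial kernel, whose normalized standard deviation is $\|b_Q(x)\|_{G^{-1}}$. The expert is *settled* at $x\in Q$ if
$$\|b_Q(x)\|_{G^{-1}}\le2^{-a}.\tag{7}$$
It accepts a pair $(z,y)$ exactly when $z\in Q$ and it is not settled at $z$. For $\delta\in(0,1)$, set
$$\mathcal I=2D\log(1+2c_b4^A/\varrho),\qquad\beta=1+\sqrt{2\mathcal I+2\log(3nR/\delta)}.$$

**Lemma 2.** Let Assumptions 3 and 5 hold, and let $w_p$ be independent of everything used to select $z_0,\dots,z_p$ and of the earlier labels, taken jointly. Then expert $(Q,a)$ accepts at most $2\mathcal I4^a$ pairs. With probability at least $1-\delta/3$, all experts satisfy at all times
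$$\|\mu_{Q,a}(x)-f(x)\|\le\beta\big(\sigma2^{-a}+E(Q)\big)$$
at every $x\in Q\cap\mathbb X$ where they are settled.

*Proof:* See Appendix B.

Since $E$ is monotone, the smallest settled cube has the best guarantee at each level. It can therefore be selected without knowing $E$. The accuracies associated with the levels are
$$\eta_a=4\beta\sigma2^{-a},\qquad\eta_\star=\eta_A.\tag{8}$$
Because $\beta=\mathcal O(\sqrt A)$, increasing $A$ makes $\eta_\star$ arbitrarily small, and $2^A=\tilde{\mathcal O}(1/\eta_\star)$.

### B. Model Update and Look-up

A coarse layer provides a guarantee before the experts are accurate. Let $J_0\ge0$ be the least depth with $8\sqrt n\,L_{\kappa,i}2^{-J_0}\le\sigma_{w,i}^2$ for all $i$. The $K=2^{nJ_0}$ cubes of this depth are called *coarse*. Each accepts the first four pairs processed inside it. Define
$$\zeta=\sqrt{2\log(12nK/\delta)},\qquad\underline\eta=\Big(\sum\nolimits_i\sigma_{w,i}^2(\Gamma_i+\zeta)^2\Big)^{1/2}.\tag{9}$$

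The coarse cubes and the experts form the *table*, which is initially empty. Let $\mathbb T_p$ be the table produced by jobs $0,\dots,p-1$. The controller uses it throughout slot $p$.

A slot contains at most $q=\lceil\bar\Delta/\varepsilon\rceil$ ticks. Let $\omega_p$ be uniform on $\{1,\dots,q\}$, independently over $p$ and of the noise. The sensor buffers a measurement at the $\omega_p$-th tick of slot $p-1$, if this tick exists. This measurement is the *probe* of job $p$, and it influences nothing before $t^{\rm f}_p$.

**Algorithm 1.**

*I. Job $p$ (learner).*

1. If the coarse cube of $x(t^{\rm f}_p)$ is empty, take $z_p=x(t^{\rm f}_p)$. Otherwise take the probe, or stay idle if there is none.
2. If a coarse cube or an expert accepts a pair at $z_p$, trigger a model update: read $y_p$ and add the pair wherever it is accepted.

*II. Look-up of $\hat f(t)$ at a tick $t$ of slot $p$, with $x=x(t)$ and table $\mathbb T_p$ (controller).*

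1. If the coarse cube of $x$ has fewer than four labels, return the projection of $v_p$ onto $B(0,\bar f)$. Here $v_p$ is the first label of the coarse cube of $x(t^{\rm f}_p)$.
2. Otherwise let $\bar y$ be the mean of the four labels, and set $g=\bar y$.
3. For $a=A,A-1,\dots,0$: if some expert $(Q,a)$ is settled at $x$, take the smallest such $Q$ and project $g$ onto $B(\mu_{Q,a}(x),\eta_a/2)$.
4. Project $g$ onto $B(\bar y,\underline\eta/2)$, then onto $B(0,\bar f)$, and return it.

The value $v_p$ is available at $t^{\rm f}_p$, since it is either stored in $\mathbb T_p$ or equal to the raw label $y_p$. The estimate $\hat f$ is defined at every tick but has to be evaluated only at transmissions.

A look-up visits $(A+1)(J+1)$ experts. For fixed $n$ and $\ell$ it takes $\mathcal O(\log^2(1/\eta_\star))$ operations, however many data have been collected. We count it as part of the evaluation of $\boldsymbol\pi$. Corollary 1 covers the case where this is not affordable.

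### C. Prediction Performance

Let $\mathcal F_p$ be the $\sigma$-field generated by $(\omega_j,w_j)_{j<p}$. A random path in $\mathbb X$ is *admissible* if it is $F$-Lipschitz and its restriction to $[0,t^{\rm f}_p]$ is $\mathcal F_p$-measurable for every $p$. This includes the closed-loop paths of Section IV. Define
$$K_a=4K+3\mathcal I4^aM_a,\qquad T_a=2(\bar\Delta+\varepsilon)\Big(2K_a+\log\frac{3(A+1)}\delta\Big).\tag{10}$$

**Theorem 1.** Let Assumptions 3–5 hold and run Algorithm 1 along an admissible path. The number of model updates never exceeds
$$N_\star=4K+6\mathcal I4^A2^{nJ}=\tilde{\mathcal O}(\eta_\star^{-2-\chi_2}).$$
Moreover, with probability at least $1-\delta$:

1. for every tick $t$ there is $\tau\in[0,\min\{t,\bar\Delta\}]$ with $\|\hat f(t)-f(x(t-\tau))\|\le\underline\eta$;
2. $T(\eta_a)\le T_a$ for all $a=0,\dots,A$, and in particular $T(\eta_\star)=\tilde{\mathcal O}\big((\bar\Delta+\varepsilon)\,\eta_\star^{-2-\chi_1}\big)$.

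*Proof:* See Appendix C.

Theorem 1 requires neither persistent excitation nor a periodic reference. It bounds the total duration of the inaccurate predictions. The time of the last one cannot be bounded uniformly over paths, because a path may enter an unexplored region arbitrarily late.

## IV. Event-triggered Control under Computational Delay

This section addresses Problem 2, first in general and then for exponentially stabilizable systems.

### A. Event-trigger Design and Performance Analysis

Choose $A$ such that $\eta_\star\le\underline\eta$, and set
$$\bar\phi=\phi(\underline\eta,\bar\Delta,\varepsilon),\qquad\phi_\star=\phi(\eta_\star,0,\varepsilon),\qquad V_\star(t)=S(t\,|\,V(0),\phi_\star).$$
The first transmission is at $t=0$. At a later tick $t$, with previous transmission time $t^{\rm u}$, a transmission takes place exactly when
$$\rho^{\rm u}(t)=S\big(\varepsilon\,\big|\,V(t),\ \phi(\underline\eta,\bar\Delta,t+\varepsilon-t^{\rm u})\big)-V_\star(t+\varepsilon)\ \ge\ 0.\tag{11}$$
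Thus the channel stays silent only if the held input is certain to keep $V$ below $V_\star$ until the next tick. The sensor can evaluate (11) without information from the learner.

**Theorem 2.** Consider system (1) under Assumptions 1–5, with the input (3), Algorithm 1 and the trigger (11). With probability at least $1-\delta$, the following statements hold.

1. For all $t\ge0$, we have $e(t)\le\alpha_1^{-1}\big(S(t\,|\,V(0),\bar\phi)\big)$.
2. The ultimate error satisfies $\limsup_{t\to\infty}e(t)\le\alpha_1^{-1}(\alpha^{-1}(\gamma(\phi_\star)))$, where
$$\phi_\star=L_{\pi,f}\,\eta_\star+L_{\pi,f}L_f\sqrt{F\varepsilon}+(L_{\pi,t}+L_{\pi,x}F)\varepsilon.$$
3. With $\eta_{-1}=\eta_0+2\bar f$, the accumulated excess over $V_\star$ satisfies
$$\int_0^\infty[\alpha(V)-\alpha(V_\star)]_+\,dt\le\sum_{a=0}^AT_a\big(\gamma(\phi(\eta_{a-1},0,\varepsilon))-\gamma(\phi_\star)\big).$$

Furthermore, on every realization, transmissions are at least $\varepsilon$ apart, model updates are at least $\bar\Delta$ apart, and at most $N_\star$ model updates occur.

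*Proof:* See Appendix D.

Statement 2 is the main improvement over (6). The accuracy $\eta_\star$ is a design choice, and $F$ depends on neither the delay nor the noise. Hence, for every $\bar\Delta$ and $\sigma$, the ultimate bound comes arbitrarily close to the value that (6) takes for an exact model evaluated instantly. By statement 3 and (10), the delay enters the accumulated excess only through the factor $\bar\Delta+\varepsilon$.

**Remark 2.** Statement 1 has the form (6) with $\bar\Delta$ in place of $2\bar\Delta$, and it needs no initial guess of $f$. The constant $\underline\eta_{\rm GP}$ of [1] is (9) with $\zeta$ replaced by a term that grows without bound with the data budget. Thus $\underline\eta\le\underline\eta_{\rm GP}$ for all sufficiently large budgets, while the two constants need not be ordered for small ones.

The noise term can also be removed within the architecture of [1], which has no probes and holds one prediction per job.

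**Corollary 1.** Let Assumptions 1–5 hold. Let job $p$ always take $z_p=x(t^{\rm f}_p)$, update the table, and then perform the look-up at $z_p$ in $\mathbb T_{p+1}$, with $v_p$ as before. Hold the result as $\hat f$ during slot $p+1$, and use the projection of $v_0$ onto $B(0,\bar f)$ in slot $0$. Replace the second argument of $\phi$ by $2\bar\Delta$ in $\bar\phi$, $\phi_\star$ and (11). Then statements 1 and 2 of Theorem 2 hold with these values, and so do its claims on the events.

*Proof:* See Appendix E.

### B. Exponentially Stabilizable Systems

Suppose that $\alpha_j(s)=\lambda_js^2$ for $j=1,2$, $\alpha(s)=\lambda s$ and $\gamma(s)=\lambda_\gamma s^2$, with positive constants. Then
$$S(t\,|\,s_0,\phi)=\mathrm e^{-\lambda t}s_0+(1-\mathrm e^{-\lambda t})\lambda_\gamma\phi^2/\lambda,$$
so (11) has a closed form, and the transient can be measured in time.

**Corollary 2.** In this case, let $L_{\pi,f}>0$. On the event of Theorem 2,
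$$e(t)\le\sqrt{\lambda_2/\lambda_1}\,\mathrm e^{-\lambda t/2}e(0)+\sqrt{\lambda_\gamma/(\lambda\lambda_1)}\ \phi(2\eta_\star,0,\varepsilon)$$
holds for all $t\ge0$ outside a set of measure at most
$$\eta_\star^{-2}\sum_{a=0}^AT_a\eta_{a-1}^2=\tilde{\mathcal O}\big((\bar\Delta+\varepsilon)\,\eta_\star^{-2-\chi_1}\big).$$

*Proof:* See Appendix E.

## V. Limits of Online Learning under Computational Delay

### A. Necessity of the Look-up and the Probes

If the prediction is held during each slot, the delay affects the actual tracking error, whatever learner is used. Consider
$$\dot x=u+f(x),\quad f(x)=x,\quad \boldsymbol\pi=\dot x_r-(x-x_r)-\hat f,\quad x_r(t)=\tfrac12+\tfrac14\sin(2\pi t/\bar\Delta).$$
Assumption 2 holds with $V=e^2$. Fix $\bar\Delta$, let $\bar\Delta/\varepsilon$ be an integer, transmit at every tick, and let $\hat f$ be constant on each slot with $|\hat f|\le\bar f$.

The error $\tilde x=x-x_r$ then satisfies $\dot{\tilde x}=x_r-\hat f+\mathcal O(\varepsilon)$. Subtracting the integrals over the two halves of a slot cancels $\hat f$ and gives
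$$2\tilde x(t^{\rm f}_p+\bar\Delta/2)-\tilde x(t^{\rm f}_p)-\tilde x(t^{\rm f}_{p+1})=\bar\Delta/(2\pi)+\mathcal O(\varepsilon).$$
Hence $\limsup e\ge\bar\Delta/(8\pi)-\mathcal O(\varepsilon)$, even if $f$ is known. For the same plant, Theorem 2 gives $\limsup e=\mathcal O(\eta_\star+\sqrt\varepsilon)$.

Measurements at the times $t^{\rm f}_p$ alone are not sufficient either. Let $\kappa_1(x,x')=\mathrm e^{-\|x-x'\|}$. Let the path visit $z$ at every $t^{\rm f}_p$ and $z'$ in the middle of every slot, with $\|z-z'\|=F\bar\Delta/2$. With $k=\kappa_1(z,z')$, the two functions
$$f_1=\pm\Gamma_1\big(\kappa_1(\cdot,z')-k\,\kappa_1(\cdot,z)\big)/\sqrt{1-k^2}$$
have norm $\Gamma_1$ and vanish at $z$, so they generate identical labels. Their values at $z'$ are $\pm\Gamma_1(1-\mathrm e^{-F\bar\Delta})^{1/2}$. A prediction error of this size therefore persists, and for small $F\bar\Delta$ it has the order of the delay term in (4).

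### B. Optimality of the Learning Cost

A *predictor* is any possibly randomized rule of the following kind. It is given a deterministic $F$-Lipschitz path in advance. At each $t^{\rm f}_p$ it may read one label at any point of $\mathbb X$. At each tick it outputs $\hat f$ from the labels read so far, with unlimited computation.

**Theorem 3.** Let $\mathbb X$ have nonempty interior, let $\kappa_1$ be a Matérn kernel of smoothness $\nu\ge\frac12$, and let the noise components be independent Gaussians with variances $\sigma_{w,i}^2$. There is $c>0$, independent of $\bar\Delta$ and $\varepsilon$, such that the following holds for all sufficiently small $\eta$.

1. There is a path on which every predictor satisfies, for some $f$ allowed by Assumption 3,
$$\Pr\big\{T(\eta)\ge c\,\bar\Delta\,\eta^{-2-2n/(n+2\nu)}\big\}\ge1/7.$$
2. There is a path with the following property. If a predictor reads at most $N$ labels and achieves $\Pr\{T(\eta)<\infty\}\ge3/4$ for every such $f$, then $N\ge c\,\eta^{-2-n/\nu}$.

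*Proof:* See Appendix F.

Under Assumption 6 and for $\varepsilon\le\bar\Delta$, Algorithm 1 attains both bounds simultaneously up to logarithmic factors. The case $\nu=\frac12$ shows that the update exponent $2+2n$ cannot be lowered under Assumption 3 alone. Theorem 3 concerns prediction guarantees that hold along arbitrary paths, as GP error bounds do. It is not a lower bound on the tracking error of arbitrary controllers.

## VI. Conclusions

In this paper, the measurement noise and the computational delay are removed from the ultimate tracking error bound of networked event-triggered learning control. An all-time bound and positive inter-event times are preserved, and learning stops after finitely many updates. For Matérn kernels, the number of updates and the total time of inaccurate prediction are optimal up to logarithmic factors.

The results are theoretical and have not been tested in simulation. The worst-case table size and the hidden constants grow at least exponentially with the state dimension, and the trigger may transmit at every tick. Reducing the memory for structured dynamics and bounding the average transmission rate are left for future work.

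## Appendix

### A. Proof of Lemma 1

Approximating $f$ by one of its values gives $E(Q)\le L_f(\sqrt n\,2^{-j})^{1/2}$ at depth $j$. Thus $E(Q)\le\sigma2^{-a}$ from depth $2a+\mathcal O(1)$ on. This proves the claims with $\chi_1=\chi_2=2n$.

Under Assumption 6, put $\bar\nu=\nu+n/2$. Each $f_i$ extends to $\mathbb R^n$ with the same RKHS norm. The extension satisfies $\|f\|\le\bar f$ and $\|f\|_{H^{\bar\nu}(\mathbb R^n)}\le C$ [18, Ch. 10].

The Bramble–Hilbert lemma, valid also for fractional orders [19], states that on the unit cube the $H^{\bar\nu}$-distance to the polynomials of degree below $\bar\nu$ is at most a constant times the seminorm $|\cdot|_{H^{\bar\nu}}$. Since $\bar\nu>n/2$, Sobolev embedding and scaling give, at depth $j$,
$$\inf_P\sup_Q\|f-P\|\le C2^{-j\nu}|f|_{H^{\bar\nu}(Q)}.$$
A best approximant has error at most $\bar f$. It is therefore bounded by $2\bar f$, and the estimate applies to $E(Q)$. Squared seminorms are superadditive over disjoint cubes, so
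$$\sum_{Q\text{ of depth }j}E(Q)^2\le C4^{-j\nu}.$$
Hence $J=A/\nu+\mathcal O(1)$ suffices.

Moreover, at most $\min\{2^{nj},C4^{a-j\nu}\}$ cubes of depth $j$ have $E(Q)>\sigma2^{-a}$. Splitting the sum over $j$ at $j=2a/(n+2\nu)$ gives $\mathcal O(2^{2na/(n+2\nu)})$ such cubes in total. Every member of $\mathcal P_a$ is either the unit cube or one of the $2^n$ children of such a cube. ∎

### B. Proof of Lemma 2

Fix an expert with $N$ accepted pairs, and put $r=Nc_b/(D\varrho)$. Each acceptance multiplies $\det G$ by more than $1+4^{-a}$. Together with the inequality of arithmetic and geometric means, this gives
$$N4^{-a}/2\le\log\det(G/\varrho)\le D\log(1+r)\le D\sqrt r.$$
Hence $\sqrt r\le2c_b4^a/\varrho$, and so $\log\det(G/\varrho)\le2D\log(1+\sqrt r)\le\mathcal I$. The first inequality then gives $N\le2\mathcal I4^a$.

We use the self-normalized bound [17, Theorem 1]. For predictable vectors $X_p$ and conditionally $\sigma_0$-sub-Gaussian scalars $\xi_p$, with probability at least $1-\delta'$, all partial sums satisfy
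$$\Big\|\sum\xi_pX_p\Big\|_{G^{-1}}^2\le\sigma_0^2\big(\log\det(G/\varrho)+2\log(1/\delta')\big),\qquad G=\varrho I+\sum X_pX_p^T.$$
Take $X_p=b_Q(z_p)$ if the pair is accepted and $X_p=0$ otherwise. This decision does not involve $w_p$. Apply the bound to every expert and every noise component with $\delta'=\delta/(3nR)$.

Let $P=\Theta^Tb_Q$ be a polynomial allowed in the definition of $E(Q)$, with error $E'$. Orthonormality gives $\|\Theta\|_{\rm F}\le2\bar f$. Writing $b=b_Q(x)$ and $c_\iota=b_Q(z_\iota)^TG^{-1}b$, we have
$$\mu_{Q,a}(x)-f(x)=(P-f)(x)+\sum_\iota c_\iota(f-P)(z_\iota)-\varrho\Theta^TG^{-1}b+\sum_\iota c_\iota w_\iota.$$
At a settled point, $\sum c_\iota^2\le\|b\|_{G^{-1}}^2\le4^{-a}$. The terms are bounded as follows:

- The first two contribute at most $E'(1+\sqrt N2^{-a})\le\beta E'$.
- The third contributes at most $2\bar f\sqrt\varrho\,2^{-a}=\sigma2^{-a}$.
- The fourth contributes at most $(\beta-1)\sigma2^{-a}$, by Cauchy–Schwarz and the self-normalized bound.

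Taking the infimum over $P$ completes the proof. ∎

### C. Proof of Theorem 1

The point $z_p$ and all acceptance decisions of job $p$ are determined by $\mathcal F_p$ and $\omega_p$, and $w_p$ is independent of these. So Lemma 2 applies. Every update adds a pair to a coarse cube or an expert. Their total capacity is at most $4K+2^{nJ+1}\sum_{a\le A}2\mathcal I4^a\le N_\star$.

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $1/\delta'$ with probability at most $\delta'$.

*Step 1: coarse labels.* Fix a coarse cube, a component $i$ and $r\in\{1,4\}$. Among the first $r$ labels of the cube, let $r_p$ be the number stored in $\mathbb T_p$, and let $Y_p$ be the sum of their $i$-th noise components. Then $\exp(\theta Y_p-\theta^2\sigma_{w,i}^2r_p/2)$ is a supermartingale.

Taking $\theta=\pm\zeta/(\sigma_{w,i}\sqrt r)$ shows that $|Y_p|\le\zeta\sigma_{w,i}\sqrt r$ for all $p$, except with probability $2\mathrm e^{-\zeta^2/2}$. A union bound over the $2nK$ choices costs $\delta/3$.

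By (2) and the choice of $J_0$, the function $f_i$ varies by at most $\Gamma_i\sigma_{w,i}/2$ on a coarse cube. Consequently, for every $x\in\mathbb X$ in the cube, its first label $v$ and its mean $\bar y$ of four labels satisfy, once they exist,
$$\|v-f(x)\|\le\underline\eta,\qquad\|\bar y-f(x)\|\le\underline\eta/2.\tag{12}$$
Steps 2 and 3 take place on this event and that of Lemma 2.

*Step 2: statement 1.* Projection onto a ball does not increase the distance to any point of that ball. If the look-up stops in its first step, (12) gives the claim with $\tau=t-t^{\rm f}_p$. Otherwise $g$ is projected onto $B(\bar y,\underline\eta/2)$, which contains $f(x(t))$ and has diameter $\underline\eta$. The claim then holds with $\tau=0$.

*Step 3: accurate ticks.* Fix $a$. Call *relevant* all coarse cubes, and all experts $(Q,a')$ with $a'\le a$ and $Q\in\mathcal P_{a'}$. Let $\mathbb B_p$ be the set of points of $\mathbb X$ at which some relevant entry of $\mathbb T_p$ would accept a pair.

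Let $t$ be a tick of slot $p$ with $x=x(t)\notin\mathbb B_p$. Then the coarse cube of $x$ has four labels. For each $a'\le a$, the level-$a'$ expert on the member of $\mathcal P_{a'}$ containing $x$ is settled at $x$. The cube $Q$ selected at level $a'$ lies inside that member, so $E(Q)\le\sigma2^{-a'}$.

By Lemma 2 and (8), the ball used at each level $a'\le a$ therefore contains $f(x)$. After the projection at level $a$ the error is at most $\eta_a$, and all later projections are onto balls containing $f(x)$. Hence
$$T(\eta_a)\le\varepsilon\sum_pZ_p,\tag{13}$$
where $Z_p$ counts the ticks of slot $p$ whose state lies in $\mathbb B_p$.

*Step 4: counting the remaining ticks.* Call a job *productive* if it adds a pair to a relevant entry. On every realization, the number of productive jobs is at most
$$4K+\sum_{a'\le a}2\mathcal I4^{a'}M_{a'}\le K_a.$$

Let $I_p=1$ if the $\omega_{p+1}$-th tick of slot $p$ exists and its state lies in $\mathbb B_p$, and let $I_p=0$ otherwise. Suppose that $I_p=1$ and job $p$ is not productive, so that $\mathbb B_{p+1}=\mathbb B_p$. Job $p+1$ then either adds a label to an empty coarse cube or processes a probe in $\mathbb B_{p+1}$. In both cases it is productive. Thus $I_p=1$ forces job $p$ or job $p+1$ to be productive, and $\sum_pI_p\le2K_a$.

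The variable $Z_p$ is $\mathcal F_{p+1}$-measurable, and $\omega_{p+1}$ is independent of $\mathcal F_{p+1}$. Therefore
$$\mathbb E[\mathrm e^{-I_p}\mid\mathcal F_{p+1}]=1-(1-\mathrm e^{-1})Z_p/q\le\mathrm e^{-Z_p/(2q)}.$$
So $\exp\big(\sum_{j\le p}(Z_j/(2q)-I_j)\big)$ is a supermartingale with respect to $\mathcal F_{p+2}$. Except with probability $\delta/(3(A+1))$,
$$\sum_pZ_p\le2q\Big(2K_a+\log\frac{3(A+1)}\delta\Big).$$
Since $q\varepsilon\le\bar\Delta+\varepsilon$, inequality (13) gives $T(\eta_a)\le T_a$. A union bound over $a$, Step 1 and Lemma 2 leaves probability at least $1-\delta$. The orders follow from Lemma 1 and (8). ∎

### D. Proof of Theorem 2

The claims on the events follow from the construction and Theorem 1. We work on the event of Theorem 1.

We use the following comparison principle. If $v\ge0$ is locally absolutely continuous, $\dot v\le-\alpha(v)+\gamma(\phi)$ a.e. and $v(t_0)\le s_0$, then $v(t)\le S(t-t_0\,|\,s_0,\phi)$ for $t\ge t_0$. It holds because $\alpha$ is increasing, which makes $[v-S]_+$ nonincreasing.

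*Silent ticks.* Suppose $\rho^{\rm u}(t)<0$. Put
$$\phi'=\phi(\underline\eta,\bar\Delta,t+\varepsilon-t^{\rm u})\ge\phi_\star,\qquad U(s)=S(s\,|\,V(t),\phi').$$
By (5) and statement 1 of Theorem 1, $V(t+s)\le U(s)$ for $s\in[0,\varepsilon]$. If $U(s)\ge V_\star(t+s)$ for some such $s$, comparison would give $U(\varepsilon)\ge V_\star(t+\varepsilon)$, contradicting $\rho^{\rm u}(t)<0$. Hence
$$V\le V_\star\quad\text{on }[t,t+\varepsilon]\text{ for every silent tick }t.\tag{14}$$

*Statement 1.* Let $\bar V=S(\cdot\,|\,V(0),\bar\phi)$, so that $\bar V\ge V_\star$. Assume $V(t)\le\bar V(t)$ at a tick $t$. If the tick is silent, (14) extends the inequality to $[t,t+\varepsilon]$. Otherwise (5) gives $\psi\le\bar\phi$ on $[t,t+\varepsilon)$, and comparison does the same. Induction yields $V\le\bar V$, and $\alpha_1(e)\le V$ gives the claim.

*Statement 2.* Since $T(\eta_\star)<\infty$, there is a tick $t_1$ from which on all prediction errors are at most $\eta_\star$. By (5) with $\tau=0$, we have $\psi\le\phi_\star$ during a time $\varepsilon$ after each transmission from $t_1$ on. The same induction shows
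$$V(t)\le S\big(t-t_1\,\big|\,\max\{V(t_1),V_\star(t_1)\},\phi_\star\big),\qquad t\ge t_1,$$
because the right side dominates $V_\star$. This bound converges to $\alpha^{-1}(\gamma(\phi_\star))$.

*Statement 3.* Let $W=[V-V_\star]_+$, and let $d_k\le2\bar f$ be the prediction error at tick $k\varepsilon$. By (14), $W$ can be positive on $[k\varepsilon,(k+1)\varepsilon)$ only if this interval starts with a transmission. Also, $\dot W=0$ almost everywhere on $\{W=0\}$. By (5), almost everywhere on the interval,
$$\dot W+[\alpha(V)-\alpha(V_\star)]_+\le[\gamma(\phi(d_k,0,\varepsilon))-\gamma(\phi_\star)]_+.$$
The right side vanishes if $d_k\le\eta_\star$. Otherwise $d_k\in(\eta_a,\eta_{a-1}]$ for some $a\in\{0,\dots,A\}$, and for each $a$ this occurs at most $T_a/\varepsilon$ times. Integrating with $W(0)=0$ and $W\ge0$ proves the claim. ∎

### E. Proofs of Corollaries 1 and 2

For Corollary 1, the bound $N_\star$, Lemma 2 and (12) remain valid, since $z_p$ is $\mathcal F_p$-measurable. By Steps 2 and 3 of Appendix C with $a=A$, the output of job $p$ is within $\underline\eta$ of $f(z_p)$. It is within $\eta_\star$ unless $z_p\in\mathbb B_{p+1}$.

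If $z_p\in\mathbb B_{p+1}$, job $p$ is productive. Otherwise we would have $z_p\in\mathbb B_{p+1}=\mathbb B_p$, and a relevant entry would have accepted the pair. So at most $K_A$ outputs have an error above $\eta_\star$. Each output is used less than $2\bar\Delta$ after its state was measured, so (5) applies with $\tau\le2\bar\Delta$. The proofs of (14) and of statements 1 and 2 now apply with the modified constants. ∎

For Corollary 2, let $v=\lambda_\gamma(\phi(2\eta_\star,0,\varepsilon)^2-\phi_\star^2)/\lambda$. Wherever $V\le V_\star+v$, we have
$$V(t)\le\mathrm e^{-\lambda t}V(0)+\lambda_\gamma\phi(2\eta_\star,0,\varepsilon)^2/\lambda,$$
which gives the bound on $e$. By Markov's inequality, the remaining times have measure at most the right side of statement 3 divided by $\lambda v$.

With $\phi_0=\phi(0,0,\varepsilon)$ and $r\ge1$,
$$\frac{\phi(r\eta_\star,0,\varepsilon)^2-\phi_\star^2}{\phi(2\eta_\star,0,\varepsilon)^2-\phi_\star^2}=(r-1)\,\frac{(r+1)L_{\pi,f}\eta_\star+2\phi_0}{3L_{\pi,f}\eta_\star+2\phi_0}\le r^2.$$
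Taking $r=\eta_{a-1}/\eta_\star$ gives the stated measure. Finally, $T_a\eta_{a-1}^2=\tilde{\mathcal O}((\bar\Delta+\varepsilon)2^{\chi_1a})$, and the sum is geometric. ∎

### F. Proof of Theorem 3

We use Assouad's method [20] and disjoint bump functions in the spirit of [21]. Only $f_1$ will be nonzero.

*Functions.* Divide a cube inside $\mathbb X$ into $M=r^n$ congruent subcubes with centers $c_j$. Let $g_j$ be rescaled copies of one smooth bump, supported inside subcube $j$, with $0\le g_j\le1$ and $g_j(c_j)=1$. Since the supports are disjoint, $\|\sum_j\vartheta_jg_j\|_{H^k}\le Cr^{k-n/2}\|\vartheta\|$ for each integer $k\ge0$. Hölder's inequality on the Fourier side extends this to real $k\ge0$. The Matérn RKHS on $\mathbb R^n$ is $H^{\nu+n/2}$ with an equivalent norm [18, Ch. 10], so
$$\Big\|\sum_j\vartheta_jg_j\Big\|_{\kappa_1}\le Cr^\nu\|\vartheta\|.\tag{15}$$

*Path.* Put $H=\varepsilon\lfloor\bar\Delta\sigma_{w,1}^2/(64\eta^2\varepsilon)\rfloor$. The path rests at $c_j$ during $[2(j-1)H,(2j-1)H)$, then moves linearly to the next center in time $H$, and repeats with period $2MH$. It is $F$-Lipschitz for small $\eta$.

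*Information.* Suppose two functions differ by at most $d$, and only in subcube $j$. Let $N_j$ count the labels read there. By the chain rule, the Kullback–Leibler divergence between the laws of the two histories is at most $d^2\,\mathbb EN_j/(2\sigma_{w,1}^2)$, with the expectation under the first function. Pinsker's inequality bounds their total variation distance by
$$\mathrm{TV}\le d\sqrt{\mathbb EN_j}/(2\sigma_{w,1}).\tag{16}$$
This also holds for infinite histories, by passing to the limit in the horizon.

*Statement 1.* Take $f_1=\sum_j\vartheta_jg_j$ with $\vartheta\in\{\pm2\eta\}^M$. Choose the largest $r$ for which the right side of (15) is at most $\Gamma_1$. Then $M$ is of order $\eta^{-2n/(n+2\nu)}$.

For small $\eta$, the number of labels read in the first period is at most
$$2MH/\bar\Delta+1\le M\sigma_{w,1}^2/(16\eta^2).$$
Consider flipping the sign of $\vartheta_j$. By (16) with $d=4\eta$ and Jensen's inequality, the resulting total variation distance over the first period, averaged over $\vartheta$ and $j$, is at most $\frac12$.

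At a tick where the path rests at $c_j$, no output is within $\eta$ of both $2\eta$ and $-2\eta$. The two error probabilities therefore sum to at least $1-\mathrm{TV}$. Hence, for some $\vartheta$, the expected fraction of inaccurate ticks among the $MH/\varepsilon$ resting ticks of the first period is at least $\frac14$.

A variable in $[0,1]$ with mean at least $\frac14$ is at least $\frac18$ with probability at least $\frac17$. On this event $T(\eta)\ge MH/8$, which is the claimed bound.

*Statement 2.* Now choose the largest $r$ with $3C\eta r^\nu\le\Gamma_1$, so that $M$ is of order $\eta^{-n/\nu}$. Under $f=0$, some subcube satisfies $\mathbb EN_j\le N/M$.

Consider the event that $|\hat f_1|\le\eta$ at all but finitely many ticks where the path rests at $c_j$. It has probability at least $\frac34$ under $f=0$, and at most $\frac14$ under $f_1=3\eta g_j$. Thus $\mathrm{TV}\ge\frac12$, and (16) with $d=3\eta$ gives $N\ge M\sigma_{w,1}^2/(9\eta^2)$. ∎
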